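\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amssymb,amsmath}
\usepackage{tikz}
\usepackage{hyperref}

\let\epsilon\varepsilon
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{exmp}{Example}

\title{Why Is Optimal Delegation Hard to Approximate\\ When Voters Are Misinformed?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In liquid democracy, the members of a directed social network may pass their ballots on to their neighbors instead of casting them. If one of two alternatives is correct, the optimal delegation problem (ODP) asks for the delegations under which this alternative is most likely to win. Becker, D'Angelo, Delfaraz and Gilbert~\cite{becker} proved that, unless $P=NP$, no polynomial-time algorithm approximates ODP within a factor of $(\ln n)^{-C}$, where $n$ is the number of voters and $C$ is any constant. This holds even if every voter is correct with probability greater than a fixed $r\in(0,1/2)$. Their proof relies on the optimal inapproximability of set cover, and thus on the PCP theorem.

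In this paper, we give a short and elementary proof of their theorem. It reduces from exact cover by 3-sets and needs neither an earlier inapproximability result nor a concentration inequality. It also proves more. For every fixed rational $p\in(0,1/2)$ and every $\epsilon\in(0,1)$, a guarantee of $2^{-n^{1-\epsilon}}$ is impossible in polynomial time unless $P=NP$, even if all voters are correct with the same probability~$p$.
\end{abstract}

\section{Introduction}\label{sec:intro}

\emph{Liquid Democracy} (LD) lets each member of a social network hand her ballot, along with all the ballots handed to her, to one of her neighbors~\cite{blum}. The voters who keep their ballots are called \emph{gurus}, and each of them votes with a weight equal to the number of ballots she holds. Suppose that the election is between two alternatives, one of which is a \emph{ground truth}, and that each voter has an \emph{accuracy}, namely her probability of voting for it. One can then ask which delegations give the ground truth its best chance.

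Kahng, Mackenzie and Procaccia~\cite{kahng} studied this model for mechanisms in which a voter sees only her neighborhood. They showed that no such mechanism can sometimes beat direct voting by a constant margin while, asymptotically, never losing to it. Caragiannis and Micha~\cite{caragiannis} turned to the centralized version, the \emph{Optimal Delegation Problem} (ODP), and showed that approximating it within an additive term of $1/16$ is NP-hard.

Becker, D'Angelo, Delfaraz and Gilbert~\cite{becker} (see also~\cite{beckerADT}) considered multiplicative guarantees. Their main theorem excludes a guarantee of $(\ln n)^{-C}$ for every constant $C$, unless $P=NP$, even when all accuracies exceed a fixed $r\in(0,1/2)$. Their reduction starts from the $(1-o(1))\ln N$ inapproximability of set cover on $N$ elements, due to Dinur and Steurer~\cite{dinur}. Each element becomes a large block of voters, and isolated misinformed voters are added. The sizes are calibrated so that, outside rare events controlled by Hoeffding's inequality, losing a single block loses the election. An arbitrary solution is then repaired into one that encodes a cover, and the two are compared. The analysis takes six lemmas besides Hoeffding's inequality.

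\paragraph{Our Contribution.}
We prove this theorem from the NP-completeness of exact cover by 3-sets and two short lemmas. In our reduction, each element and each set is a single voter in each of many copies of the instance, and all voters have the same accuracy $p<1/2$. There are no blocks, no calibrated threshold, no rare events and no repair step.

We keep the isolated voters of~\cite{becker}, but they play a different role. Once there are enough of them, every additional correct ballot in the rest of the network multiplies the chance of success by roughly $\lambda=(1-p)/p$. Up to a controlled error, the objective is then a \emph{product} with one factor per guru. The power mean inequality shows that this product is largest on exact covers, and the copies make the gap exponential. For every fixed rational $p\in(0,1/2)$ and $\epsilon\in(0,1)$, this excludes a guarantee of $2^{-n^{1-\epsilon}}$ unless $P=NP$. As a side remark, we give a three-line proof of the $1/2$-approximation of~\cite{becker} for strongly connected networks.

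\section{Related Work}\label{sec:related}

The closest work is that of Becker et al.~\cite{becker}, and we know of no other proof of their theorem. Three ideas come from their reduction: letting element voters delegate to set voters, adding isolated misinformed voters, and exploiting the resulting benefit of concentrating the voting weight. None of their lemmas is used here.

Covering and related problems have served in other hardness proofs for LD. Armstrong, Alouf-Heffetz and Talmon~\cite{armstrong} reduce exact cover by 3-sets to optimal delegation in viscous democracy, where a ballot loses weight as it travels. Their reduction concerns exact optimization, uses voters of accuracy $0$, and rewards equal weights, whereas ours rewards unequal ones. G\"olz et al.~\cite{golz} prove logarithmic hardness of approximation for a different objective, the maximum weight of a guru.

Lastly, two of our tools are classical. Comparing a tail probability with a moment generating function is the basic idea of large deviation estimates~\cite{chernoff}, and Lemma~\ref{lem:product} is an elementary instance of it. Replicating an instance in order to raise a ratio of probabilities to a power is a standard way to amplify a gap. Park and Darwiche~\cite[Theorem~8]{park} use it for most probable assignments in Bayesian networks, and de Castro~\cite{castro} for most likely Delaunay triangulations.

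\section{Preliminaries}\label{sec:prelim}

We work in the model of~\cite{becker}. The voters are the nodes of a directed graph $G=(V,E)$, and their number $n$ is odd. Voter $i$ has accuracy $p_i\in[0,1]$. A \emph{delegation function} $d:V\to V$ maps each voter to herself or to one of her out-neighbors, in such a way that the arcs $(i,d(i))$ with $d(i)\ne i$ contain no cycle. A voter $g$ with $d(g)=g$ is a \emph{guru}. Her \emph{followers} are the other voters whose chain of delegations ends at $g$, and her \emph{weight} $w(g)$ is one plus the number of her followers.

Each guru $g$ votes correctly with probability $p_g$, independently of the others. The ground truth is elected if the gurus who vote correctly have total weight greater than $n/2$. We write $P_d$ for the probability of this event.

\begin{exmp}
Take three voters of accuracy $1/3$. If nobody delegates, then $P_d=7/27$. If one voter delegates to another, the latter decides the election alone and $P_d=9/27$. Thus, concentrating the weight can help even when nobody is better informed than anyone else.
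\end{exmp}

\begin{center}
\fbox{\parbox{11cm}{
\textbf{ODP}\\
\emph{Input}: A directed graph $G=(V,E)$ and rational accuracies $(p_i)_{i\in V}$.\\
\emph{Feasible Solution}: Any delegation function $d$ on $G$.\\
\emph{Measure}: The probability $P_d$, to be maximized.
}}
\end{center}

An algorithm has \emph{approximation guarantee} $\alpha(n)$ if, on every instance with $n$ voters, it returns a delegation function $d$ with $P_d\ge\alpha(n)\max_{d'}P_{d'}$. We denote by ODP$_r$ the problem in which all accuracies are required to be greater than $r$.

\paragraph{Remark.} We rely on two textbook results.
\begin{itemize}
\item \emph{Exact cover by 3-sets} (X3C) is NP-complete~\cite[Problem SP2]{garey}. Its input is a set $U$ of $N$ elements and a list $S_1,\dots,S_M$ of three-element subsets of $U$. The question is whether some of these subsets partition $U$.
\item The \emph{power mean inequality}~\cite[Theorem~16]{hardy}: for $\lambda>1$, the mean $\big((1+\lambda^k)/2\big)^{1/k}$ is strictly increasing in $k\neq0$. We need it only for $k\in\{-1,1,2,3\}$.
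\end{itemize}

\section{Hardness of ODP}\label{sec:hardness}

In this section, we prove the following result.

\begin{theorem}\label{thm:main}
Fix a rational $p\in(0,1/2)$ and $\epsilon\in(0,1)$. Unless $P=NP$, no polynomial-time algorithm has approximation guarantee $2^{-n^{1-\epsilon}}$ on the instances of ODP in which every voter has accuracy $p$.
\end{theorem}

It contains the main theorem of Becker et al.

\begin{corollary}[\cite{becker}]\label{cor:becker}
Fix $r\in(0,1/2)$ and a constant $C$. Unless $P=NP$, no polynomial-time algorithm for ODP$_r$ has an approximation guarantee $\alpha\ge(\ln n)^{-C}$.
\end{corollary}

Indeed, apply Theorem~\ref{thm:main} with $\epsilon=1/2$ and a rational $p\in(r,1/2)$. We have $(\ln n)^{-C}\ge2^{-\sqrt n}$ for all but finitely many $n$, and instances of bounded size can be solved by enumeration.

Theorem~\ref{thm:main} follows from two lemmas, which are proved in full in Appendix~\ref{app:proofs}. Throughout, we set
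\[
q=1-p,\qquad \lambda=q/p>1,
\]
and we fix an integer $a\ge3/\epsilon$.

\paragraph{The reduction.}
Take an instance of X3C with $M\ge1$, and let $s=N+M$. Listing a set several times does not change the answer. Hence we may assume that $s$ is odd and larger than any prescribed constant. Let $t=s^a$. The network consists of two parts (see Figure~\ref{fig:reduction}), and every voter has accuracy $p$.
\begin{itemize}
\item The \emph{core} is made of $t$ disjoint copies of the following graph. There is one \emph{element voter} for each $x\in U$, one \emph{set voter} for each $S_j$, and an arc from $x$ to $S_j$ whenever $x\in S_j$. The core has $W=st$ voters.
\item The \emph{crowd} is made of $2h$ isolated voters, where $h=s^2W$.
\end{itemize}
The number of voters $n=W+2h$ is odd and at most $3s^{a+3}$, so the construction takes polynomial time.

We say that $d$ \emph{solves} a copy if every element voter of this copy delegates to a set voter who has three followers. In that case, the set voters of the copy who have followers form an exact cover. Conversely, an exact cover gives a delegation function that solves all the copies.

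\begin{figure}[t]
\centering
\begin{tikzpicture}[>=latex,v/.style={circle,draw,minimum size=7mm,inner sep=0pt}]
\foreach \i in {1,...,6} {\node[v] (x\i) at (\i,0) {$x_{\i}$};}
\node[v] (S1) at (1.8,1.6) {$S_1$};
\node[v] (S2) at (3.5,1.6) {$S_2$};
\node[v] (S3) at (5.2,1.6) {$S_3$};
\foreach \i in {1,2,3} {\draw[->,very thick] (x\i) -- (S1);}
\foreach \i in {4,5,6} {\draw[->,very thick] (x\i) -- (S3);}
\foreach \i in {2,3,4} {\draw[->,dashed] (x\i) -- (S2);}
\draw[rounded corners] (0.4,-0.6) rectangle (6.6,2.2);
\node at (7.1,0.8) {$\times\,t$};
\node[circle,draw,align=center] at (9.6,0.8) {$2h$ isolated\\ voters};
\end{tikzpicture}
\caption{The core (left) and the crowd (right). Delegating along the bold arcs solves the copy.}\label{fig:reduction}
\end{figure}

\paragraph{Idea of the reduction.}
To elect the ground truth, about half of the crowd has to vote correctly. Near this point the binomial coefficients are almost constant, so needing one correct vote fewer from the crowd is worth a factor of about $q/p=\lambda$. Let $Z_d$ be the total weight of the gurus of the core who vote correctly. We are led to replace $P_d$ by
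\begin{equation}\label{eq:phi}
\Phi(d)=\mathbb{E}\big[\lambda^{Z_d}\big]=\prod_{g}\big(q+p\lambda^{w(g)}\big),
\end{equation}
where $g$ ranges over the gurus of the core, and the second equality holds by independence. The first lemma bounds the error made in doing so.

\begin{lemma}\label{lem:product}
There is a number $A>0$, independent of $d$, such that every delegation function $d$ satisfies
\[
(1-1/s)^t\,A\,\Phi(d)\;\le\;P_d\;\le\;n\,A\,\Phi(d).
\]
\end{lemma}

Up to a factor independent of $d$, the product~\eqref{eq:phi} can be split among the element voters. One who votes herself contributes the harmonic mean of $1$ and $\lambda$. One who delegates contributes their arithmetic, quadratic or cubic mean, according to whether her guru has one, two or three followers. The cubic mean is the largest, so each unsolved copy loses a constant factor.

\begin{lemma}\label{lem:gap}
There is a constant $\gamma\in(0,1)$, depending only on $p$, such that if $d^*$ solves every copy and $d$ solves none, then $\Phi(d)\le\gamma^t\,\Phi(d^*)$.
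\end{lemma}

This loss outweighs the error in Lemma~\ref{lem:product}, which is all that remains to be checked.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose that a polynomial-time algorithm has guarantee $2^{-n^{1-\epsilon}}$. We run it on the network above and accept the X3C instance if its output $d$ solves some copy. If we accept, an exact cover exists.

Conversely, suppose that an exact cover exists, and let $d^*$ solve every copy. If $d$ solves none, then Lemmas~\ref{lem:product} and~\ref{lem:gap} give, for $s$ large enough,
\[
\frac{P_d}{P_{d^*}}\;\le\;n\Big(\frac{\gamma}{1-1/s}\Big)^{t}\;\le\;n\,\gamma^{t/2}.
\]
Since $n\le3s^{a+3}$ and $(a+3)(1-\epsilon)<a$, both $\log n$ and $n^{1-\epsilon}$ are $o(t)$ as $s\to\infty$. Hence $n\gamma^{t/2}<2^{-n^{1-\epsilon}}$ as soon as $s$ exceeds a constant depending only on $p$ and $\epsilon$. This contradicts the guarantee, so we accept. Thus X3C is decided in polynomial time.
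\end{proof}

The exponent in Theorem~\ref{thm:main} is nearly the best possible. In ODP$_r$, all gurus vote correctly with probability at least $r^n$, so for fixed $r>0$ every delegation function is already a $2^{-O(n)}$-approximation.

Like that of Becker et al., our reduction uses accuracies below $1/2$ and a poorly connected network. They showed that neither feature can be dropped altogether. If all accuracies are at least $1/2$, direct voting succeeds with probability at least $1/2$. For strongly connected networks they proved the next theorem, using a result of Berend and Chernyavsky~\cite{berend}. For the approximation guarantee, Markov's inequality is enough.

\begin{theorem}[\cite{becker}]\label{thm:connected}
If $G$ is strongly connected, then routing all ballots to a voter of maximum accuracy $p_{\max}$ is a $1/2$-approximation for ODP.
\end{theorem}

\begin{proof}
Delegating along a shortest-path tree directed toward this voter succeeds with probability $p_{\max}$. Under any $d$, the expected weight of the correct gurus is $\sum_g w(g)p_g\le np_{\max}$. By Markov's inequality, $P_d\le2p_{\max}$.
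\end{proof}

\section{Conclusion}\label{sec:conclusion}

We have derived the hardness theorem of Becker et al.\ from a plain NP-complete problem. A large misinformed crowd makes the probability of success behave like a product over the gurus, and a gap in a product can be amplified by taking copies. Unless $P=NP$, this rules out a guarantee of $2^{-n^{1-\epsilon}}$ even when all voters share one rational accuracy in $(0,1/2)$.

The argument leaves some questions untouched. First, it concerns multiplicative guarantees only, and does not replace the additive hardness result of~\cite{caragiannis}. Second, it needs $\lambda>1$, so it does not tell whether the factor $1/2$ can be improved when no voter is misinformed. Last, one would like to know how much connectivity is needed to pass from Theorem~\ref{thm:main} to a constant guarantee such as that of Theorem~\ref{thm:connected}.

\begin{thebibliography}{99}

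\bibitem{armstrong}
Ben Armstrong, Shiri Alouf-Heffetz, and Nimrod Talmon.
\newblock Optimizing viscous democracy.
\newblock arXiv:2405.06698, 2024.

\bibitem{becker}
Ruben Becker, Gianlorenzo D'Angelo, Esmaeil Delfaraz, and Hugo Gilbert.
\newblock When can liquid democracy unveil the truth?
\newblock arXiv:2104.01828, 2021.

\bibitem{beckerADT}
Ruben Becker, Gianlorenzo D'Angelo, Esmaeil Delfaraz, and Hugo Gilbert.
\newblock Unveiling the truth in liquid democracy with misinformed voters.
\newblock In {\em Proceedings of ADT 2021}, pages 132--146. Springer, 2021.

\bibitem{berend}
Daniel Berend and Yuri Chernyavsky.
\newblock Effectiveness of weighted majority rules with random decision power distribution.
\newblock {\em Journal of Public Economic Theory}, 10(3):423--439, 2008.

\bibitem{blum}
Christian Blum and Christina~Isabel Zuber.
\newblock Liquid democracy: Potentials, problems, and perspectives.
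\newblock {\em Journal of Political Philosophy}, 24(2):162--182, 2016.

\bibitem{caragiannis}
Ioannis Caragiannis and Evi Micha.
\newblock A contribution to the critique of liquid democracy.
\newblock In {\em Proceedings of IJCAI 2019}, pages 116--122, 2019.

\bibitem{chernoff}
Herman Chernoff.
\newblock A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations.
\newblock {\em Annals of Mathematical Statistics}, 23(4):493--507, 1952.

\bibitem{castro}
Pedro M.~M. de~Castro.
\newblock Finding most likely Delaunay triangulations of imprecise points is NP-hard.
\newblock arXiv:2611.35020, 2026.

\bibitem{dinur}
Irit Dinur and David Steurer.
\newblock Analytical approach to parallel repetition.
\newblock In {\em Proceedings of STOC 2014}, pages 624--633, 2014.

\bibitem{garey}
Michael~R. Garey and David~S. Johnson.
\newblock {\em Computers and Intractability: A Guide to the Theory of NP-Completeness}.
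\newblock W.~H. Freeman, 1979.

\bibitem{golz}
Paul G\"olz, Anson Kahng, Simon Mackenzie, and Ariel~D. Procaccia.
\newblock The fluid mechanics of liquid democracy.
\newblock In {\em Proceedings of WINE 2018}, pages 188--202, 2018.

\bibitem{hardy}
G.~H. Hardy, J.~E. Littlewood, and G.~P\'olya.
\newblock {\em Inequalities}.
\newblock Cambridge University Press, second edition, 1952.

\bibitem{kahng}
Anson Kahng, Simon Mackenzie, and Ariel~D. Procaccia.
\newblock Liquid democracy: An algorithmic perspective.
\newblock {\em Journal of Artificial Intelligence Research}, 70:1223--1252, 2021.

\bibitem{park}
James~D. Park and Adnan Darwiche.
\newblock Complexity results and approximation strategies for MAP explanations.
\newblock {\em Journal of Artificial Intelligence Research}, 21:101--133, 2004.

\end{thebibliography}

\appendix

\section{Deferred Proofs from Section~\ref{sec:hardness}}\label{app:proofs}

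\begin{proof}[Proof of Lemma~\ref{lem:product}]
Let $b=(W+1)/2$ and $A=\binom{2h}{h}(pq)^h\lambda^{-b}$. Condition on $Z_d=z$, and put $i=b-z$, so that $|i|\le W<h$. The ground truth is elected if and only if at least $h+i$ members of the crowd vote correctly. The crowd votes independently of the core, so this has probability
\[
\sum_{j=i}^{h}\binom{2h}{h+j}(pq)^h\lambda^{-j}.
\]
The sum has at most $n$ terms. Each is at most $\binom{2h}{h}(pq)^h\lambda^{-i}=A\lambda^z$, since the central binomial coefficient is the largest and $\lambda>1$. The first term alone is at least $(1-1/s)^tA\lambda^z$, because
\[
\binom{2h}{h+i}\Big/\binom{2h}{h}
=\prod_{\ell=1}^{|i|}\Big(1-\frac{|i|}{h+\ell}\Big)
\ge\Big(1-\frac Wh\Big)^{W}
=\Big(1-\frac1{s^2}\Big)^{st}
\ge\Big(1-\frac1s\Big)^{t},
\]
the last step being Bernoulli's inequality. The conditional probability therefore lies between $(1-1/s)^tA\lambda^z$ and $nA\lambda^z$. Averaging over $z$ proves the lemma.
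\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gap}]
Let $\mu_k=\big((1+\lambda^k)/2\big)^{1/k}$. By the power mean inequality, $\mu_{-1}<\mu_1<\mu_2<\mu_3$. We take $\gamma=\mu_2/\mu_3$.

Consider any delegation function $d$. Since $p\lambda=q$, a guru with $k$ followers contributes the factor $q(1+\lambda^k)$ to~\eqref{eq:phi}. Each of the $tM$ set voters is a guru with some number $k\le3$ of followers, and her factor is $2q$ times one factor $\mu_k$ per follower. An element voter who is a guru has no followers, and her factor is $2q=\mu_{-1}$. Hence
\[
\Phi(d)=(2q)^{tM}\prod_{x}\mu_{k(x)},
\]
where $x$ ranges over the $tN$ element voters, $k(x)=-1$ if $x$ is a guru, and otherwise $k(x)$ is the number of followers of $d(x)$.

If every copy is solved, all the factors $\mu_{k(x)}$ equal $\mu_3$. If no copy is solved, all of them are at most $\mu_3$, and in each of the $t$ copies at least one is at most $\mu_2=\gamma\mu_3$.
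\end{proof}

\end{document}
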